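# How Many Bits Hypergraph Message Passing Can Keep

Claude

*Autonomous unpublished manuscript*

## Abstract

Attraction, repulsion and an Allen–Cahn force can keep hypergraph message passing from collapsing to a constant. We ask how many different outputs then survive at infinite depth. Without interaction, $N$ particles in a double well have $2^N$ stable states, or one bit per node. We prove that fixed interactions never raise this number when their signs are consistent with two classes, whatever their strength. Without that condition, a single repulsive pair can multiply it by any prescribed factor, and many such pairs give $(2+\eta)^N$ stable states for some $\eta>0$. We then settle the question for every damping force $x-|x|^{p-1}x$ with $p>1$. The bound $2^N$ holds for all signed interactions exactly when $p\le2$. It holds for all attractive interactions exactly when $p\le2$ or $p=3$, so the Allen–Cahn exponent is an isolated exception. Finally, the bound always holds when the damping strength is at least the largest Laplacian eigenvalue, and this threshold is sharp for every $p>2$.

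## 1 Introduction

Hypergraph neural networks pass information through groups of nodes. Repeated averaging over these groups eventually makes all node features equal, which is known as over-smoothing. Ma et al. [1] counter this with Hypergraph Atomic Message Passing (HAMP), which extends the graph model ACMP [2]. In HAMP, nodes are particles in a double-well potential, and they attract or repel one another within hyperedges. The theory assumes attraction within two classes and repulsion between them, and seeks a positive lower bound on the Dirichlet energy.

Such a bound says that an output distinguishes some nodes. It does not say how many inputs the network distinguishes. At infinite depth the outputs are equilibria, so the natural measure is the number of stable ones. An isolated particle remembers one bit, namely its well. This leads to our question:

> *Can attraction and repulsion make the network remember more than one bit per node and channel?*

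Weak interactions give exactly $2^N$ stable states [4, 5]. For arbitrary interactions, the only general upper bound we know is of order $3^N$ and comes from Bézout's theorem [8]. Bronski et al. [7] exceeded $2^N$ with specially designed potentials, but their examples do not cover the Allen–Cahn potential.

The answer depends on two choices made in [1]: the two-class sign condition and the cubic form of the damping force. The contributions are as follows.

- With both choices, there are at most $2^N$ stable states, on every hypergraph and at every interaction strength. The bound is attained.
- Without the sign condition, one repulsive pair can break the bound by any constant factor. In general it fails by an exponential factor.
- We determine all power-law damping forces for which the bound holds. For purely attractive interactions it holds at $p=3$ and fails at every other $p>2$.
- We find the sharp spectral threshold on the damping strength that restores the bound for all signs and exponents.

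## 2 Preliminaries

**Hypergraphs and Weights.** Let the nodes be $1,\dots,N$. Each hyperedge $e$ gives real coefficients $f^e_{ij}=f^e_{ji}$ to its pairs of distinct nodes. As in the analysis of [1, Section 5], these coefficients are fixed during propagation. Put
$$a_{ij}=\sum_{e\ni i,j}f^e_{ij},\qquad (Lx)_i=\sum_{j\ne i}a_{ij}(x_i-x_j).$$
Every symmetric family $(a_{ij})$ arises in this way. The system is *connected* if the pairs with $a_{ij}\neq0$ form a connected graph.

**Attraction and Repulsion.** A pair is *repulsive* if $a_{ij}<0$. The system is *attractive* if it has no repulsive pair. It is *balanced* if there are labels $s_i\in\{\pm1\}$ with $s_is_ja_{ij}\ge0$ for all $i\ne j$. Attractive systems are balanced, and so is every system satisfying the two-class assumption of [1].

**Damping Forces.** For $p>1$, write
$$t^{\langle p\rangle}=|t|^{p-1}t,\qquad W(t)=\frac{|t|^{p+1}}{p+1}-\frac{t^2}{2}.$$
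Powers of vectors are taken entrywise. For every $p$, the potential $W$ has exactly two minima, at $\pm1$. The Allen–Cahn force is $-W'$ with $p=3$.

## 3 Memory of the Particle Dynamics

**First-order System.** With damping strength $\delta>0$, each channel of the first-order model HAMP-I follows
$$\dot x_i=\sum_{j\ne i}a_{ij}(x_j-x_i)+\delta\big(x_i-x_i^{\langle p\rangle}\big).\tag{1}$$
Equivalently, $\dot x=-\delta\nabla E(x)$, where
$$E(x)=\frac1{p+1}\sum_i|x_i|^{p+1}-\frac12x^\top Mx,\qquad M=I-L/\delta.\tag{2}$$
The Hessian of $E$ is $H(x)=p\operatorname{diag}(|x_i|^{p-1})-M$.

**Second-order System.** In HAMP-II with fixed coefficients, the velocity $v=\dot x$ solves (1). The equilibria of (1) are then the possible limiting velocity profiles, and all the counts below apply to them.

**Definition 3.1.** An equilibrium $x$ is *stable* if $H(x)\succ0$ and *semistable* if $H(x)\succeq0$. Let $S$ be the number of stable equilibria. The system obeys the *one-bit law* if $S\le2^N$.

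The only constant equilibria are $0$ and $\pm\mathbf1$, and $0$ is unstable. In a connected system, all but at most two stable states therefore have positive Dirichlet energy. For fixed weights and large $\delta$, the implicit function theorem gives a stable state near each point of $\{\pm1\}^N$. Hence $2^N$ cannot be lowered in the upper bounds below.

## 4 Theory of the One-Bit Law

The proofs are in Appendix B.

**Why Does a Balanced System Keep at Most One Bit per Node?** Add a small imaginary force to every particle. After a change of signs, each semistable equilibrium gives a nearby complex solution with all coordinates in the upper half-plane. Attraction prevents such solutions from reaching the real axis, so we can count them after switching the interaction off. Exactly two of the three cube roots of $\mathrm i$ lie in the upper half-plane.

**Proposition 4.1 (One-bit law for Allen–Cahn damping).** *Let $p=3$. For every $\delta>0$, a balanced system has at most $2^N$ semistable equilibria.*

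The proof also covers directed weights, a different cubic at each node, and constant source terms (Lemma B.2). Since degenerate equilibria are included, the following consequence needs no genericity assumption on the weights.

**Proposition 4.2 (Outputs at infinite depth).** *Consider $d$ channels, each following a balanced system with $p=3$. Every solution of HAMP-I converges, and a set of at most $2^{Nd}$ feature matrices contains the limit for Lebesgue-almost every input. In particular, if the input has a density, the limit has entropy at most $Nd$ bits. The same holds for $\lim_{t\to\infty}x(t)/t$ in HAMP-II, with the initial velocity as input.*

**When Do the Signs Determine the Output?** Two other conditions imply the law for arbitrary repulsion. Under either of them, a stable state is determined by the signs of its coordinates.

**Proposition 4.3 (One state per orthant).** *If $1<p\le2$, or if $\lambda_{\max}(L)\le\delta$, then each closed orthant contains at most one stable equilibrium.*

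Repulsion only lowers $L$ as a quadratic form. So if the positive weights at each node sum to at most one, then $\delta\ge2$ suffices, however strong the repulsion is.

**Can Interaction Create Additional Memory?** Outside these cases it can. A bistable particle responds nonlinearly to a force while staying in its well. The average response of a large group of such particles is almost the same for almost every choice of wells. Groups can thus reshape the potential of one or two other particles while keeping nearly all of their own states.

**Proposition 4.4 (More than one bit per node).** *Let $p>2$, $\delta>0$ and $0<\varepsilon<1$.*

*(a) For every $K>1$ there is a connected system, on some number $N$ of nodes, with*
$$S\ge K\,2^N\qquad\text{and}\qquad\lambda_{\max}(L)\le(1+\varepsilon)\delta.$$
*If $p\ne3$, it is attractive. If $p=3$, it has exactly one repulsive pair, whose weight has absolute value at most $\varepsilon\delta$.*

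*(b) There is $\eta=\eta(p,\varepsilon)>0$ such that, for every large $N$, some connected system on $N$ nodes has $S\ge(2+\eta)^N$ and $\lambda_{\max}(L)\le(1+\varepsilon)\delta$. If $p\neq3$, it is attractive.*

The spectral condition of Proposition 4.3 is therefore sharp for every $p>2$. Together, the propositions determine when the one-bit law holds for all $N$ and $\delta$:

| Exponent | All attractive systems | All balanced systems | All signed systems |
|---|---|---|---|
| $1<p\le2$ | holds | holds | holds |
| $2<p<3$ | fails | fails | fails |
| $p=3$ (Allen–Cahn) | **holds** | **holds** | **fails** |
| $p>3$ | fails | fails | fails |

## 5 Related Work

**Hypergraph Neural Networks.** ACMP [2] and HAMP [1] draw on the bi-cluster flocking theory of Fang, Ha and Jin [3], and they measure over-smoothing by the Dirichlet energy. Zhou et al. [9] study hypergraph over-smoothing from a reaction–diffusion viewpoint. Liu [10] studies the expressivity of recurrent graph networks with several attractors. Our question concerns the maximum number of attractors of the particle model itself.

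**Coupled Bistable Particles.** The states of weakly coupled bistable units were continued from the uncoupled limit by MacKay and Sepulchre [4]. Counts for graphs and periodic lattices appear in [5, 6]. Hupkes et al. [6] note that solutions can disappear and reappear as the coupling grows, so continuation does not bound their number at all strengths. Mehta, Hauenstein and Kastner [8] use the count of $3^N$ complex equilibria in computations for the $\phi^4$ lattice.

The closest work is that of Bronski, DeVille, Ferguson and Livesay [7], who study (1) on signed graphs with a general double-well potential. They obtain more than $2^N$ minima from potentials with shelves or degenerate wells. In their Example 3.11 they suggest that, for every double-well potential, some graph with negative weights makes the number of minima increase. Proposition 4.4 confirms this for the classical quartic potential and for every power $p>2$. Proposition 4.1 shows that, for the quartic potential, exceeding $2^N$ requires an unbalanced graph.

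**Methods.** Using attractive couplings to control complex solutions is in the spirit of Lee and Yang [11] and of the upper half-plane theory of quadratic vector equations [12]. Homotopy and degree are used to count real equilibria of reaction networks in [13]. The matrix step in Proposition 4.3 is a case of the monotonicity of the geometric mean [14]. Its case $p\le2$ extends the familiar reason that a cubic polynomial has at most one nondegenerate local minimum. Shaping an energy by eliminating hidden units is standard for associative memories [15], and the duality argument in Lemma B.6 follows the pattern of Cybenko [16]. Here the hidden units count towards $N$, so they must also keep their own memory.

## 6 Conclusion

With fixed coefficients, Allen–Cahn damping and the two-class sign condition, HAMP keeps at most one bit per node and channel at infinite depth. Unbalanced repulsion can raise this rate. So can an arbitrarily small change of the damping exponent, even with no repulsion. Strong damping removes both effects. For the Allen–Cahn force with arbitrary signs, the best asymptotic rate lies in $(1,\log_23]$ bits per node, and its exact value remains open.

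## References

[1] Y. Ma, K. Yi, P. Liò, S. Jin and Y. G. Wang. How particle system theory enhances hypergraph message passing. arXiv:2505.18505, 2025.

[2] Y. Wang, K. Yi, X. Liu, Y. G. Wang and S. Jin. ACMP: Allen-Cahn message passing with attractive and repulsive forces for graph neural networks. *ICLR*, 2023.

[3] D. Fang, S.-Y. Ha and S. Jin. Emergent behaviors of the Cucker–Smale ensemble under attractive-repulsive couplings and Rayleigh frictions. *Math. Models Methods Appl. Sci.* 29, 2019.

[4] R. S. MacKay and J.-A. Sepulchre. Multistability in networks of weakly coupled bistable units. *Physica D* 82, 1995.

[5] P. Stehlík. Exponential number of stationary solutions for Nagumo equations on graphs. *J. Math. Anal. Appl.* 455, 2017.

[6] H. J. Hupkes, L. Morelli, P. Stehlík and V. Švígler. Counting and ordering periodic stationary solutions of lattice Nagumo equations. arXiv:1905.06107, 2019.

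[7] J. C. Bronski, L. DeVille, T. Ferguson and M. Livesay. Stable configurations in social networks. arXiv:1708.07286, 2017.

[8] D. Mehta, J. D. Hauenstein and M. Kastner. Energy landscape analysis of the two-dimensional nearest-neighbor $\phi^4$ model. arXiv:1202.3320, 2012.

[9] Z. Zhou, M. Zhou, Y. Chen, D. Zhao, X. Qi and G. Yan. From diffusion to reaction-diffusion: a dynamical-systems view of oversmoothing in hypergraph neural networks. arXiv:2607.15773, 2026.

[10] J. Liu. Multi-attractor GNNs: set-valued expressivity beyond unique equilibria. arXiv:2609.35274, 2026.

[11] T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions II. *Phys. Rev.* 87, 1952.

[12] O. Ajanki, L. Erdős and T. Krüger. Singularities of solutions to quadratic vector equations on the complex upper half-plane. *Comm. Pure Appl. Math.* 70, 2017.

[13] G. Craciun, J. W. Helton and R. J. Williams. Homotopy methods for counting reaction network equilibria. arXiv:0711.1552, 2007.

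[14] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.* 26, 1979.

[15] D. Krotov and J. Hopfield. Large associative memory problem in neurobiology and machine learning. *ICLR*, 2021.

[16] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.

[17] N. G. Lloyd. *Degree Theory*. Cambridge University Press, 1978.

[18] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## Appendix A. The Construction

**Outline.** The systems of Proposition 4.4 are built in three stages.

1. Start with one particle, or two when $p=3$. Choose a combination of averaged particle responses that gives this core many wells (Lemmas B.5 and B.6).
2. Replace each averaged response by a large group of bistable particles attracted to the core (Lemma B.4).
3. Remove unequal masses and external forces, and restore the Laplacian form of (1), by adding further bistable particles (Lemma B.3).

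Stages 2 and 3 add no repulsive pair and lose only a bounded factor in $S/2^N$. For $p>3$, several independent copies are taken before stage 3.

**Limitations Discussion.** The results concern deterministic continuous-time dynamics with fixed coefficients. They do not cover feature-dependent coefficients, noise, or the extra activation in the implementation of [1]. The examples use finely tuned weights, and we do not estimate their size or the constant $\eta$. We make no claim that training finds them.

## Appendix B. Theoretical Results and Proofs

### B.1 Upper Bounds

Let $m\ge2$, and let $P_1,\dots,P_N$ be real polynomials of degree $2m-1$ with leading coefficients $c_j>0$. Let $A$ be an entrywise nonnegative matrix with zero diagonal, not necessarily symmetric. Define $F:\mathbb C^N\to\mathbb C^N$ by
$$F_j(z)=P_j(z_j)-\sum_kA_{jk}z_k.$$
Write $\mathbb H$ for the open upper half-plane.

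We use two standard facts. A bounded complex algebraic set is finite. An isolated zero of a holomorphic map $\mathbb C^N\to\mathbb C^N$ has local Brouwer degree at least one, with equality at a nondegenerate zero [17].

**Lemma B.1 (Half-plane count).** *Every fibre of $F$ is finite. For each $\omega>0$, the equation $F(z)=\mathrm i\omega\mathbf1$ has at most $m^N$ solutions in $\mathbb H^N$.*

*Proof.* For $0\le\theta\le1$, set
$$F^\theta_j(z)=(1-\theta)c_jz_j^{2m-1}+\theta F_j(z).$$
Considering a coordinate of largest modulus gives
$$\|F^\theta(z)\|_\infty\ge\big(\min_jc_j\big)\|z\|_\infty^{2m-1}-C\big(1+\|z\|_\infty^{2m-2}\big),$$
with $C$ independent of $\theta$. The fibres are therefore bounded, hence finite. Moreover, there is $R$ such that every solution of $F^\theta(z)=\mathrm i\omega\mathbf1$ has $\|z\|_\infty<R$, for every $\theta$.

Let $\Omega=\{z\in\mathbb H^N:\|z\|_\infty<R\}$. If $z\in\overline\Omega$ and $z_j$ is real, then
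$$\operatorname{Im}F^\theta_j(z)=-\theta\sum_kA_{jk}\operatorname{Im}z_k\le0<\omega.$$
So no solution lies on $\partial\Omega$, and $\deg(F^\theta,\Omega,\mathrm i\omega\mathbf1)$ does not depend on $\theta$.

At $\theta=0$ the equations are $c_jz_j^{2m-1}=\mathrm i\omega$. Their roots are simple, with arguments $(\pi/2+2\pi l)/(2m-1)$ for $0\le l\le2m-2$. Exactly those with $l\le m-1$ lie in $\mathbb H$. The degree is thus $m^N$, and each solution at $\theta=1$ contributes at least one to it. ∎

**Lemma B.2 (From real to complex equilibria).** *There are at most $m^N$ points $x\in\mathbb R^N$ such that $F(x)=0$ and $F'(x)$ has no eigenvalue with negative real part.*

*Proof.* First suppose that $A$ is irreducible, which includes $N=1$. Let $x$ be such a point. We show that for every small $\omega>0$ there is a solution of $F(z)=\mathrm i\omega\mathbf1$ in $\mathbb H^N$, and that it tends to $x$ as $\omega\to0$. Distinct points $x$ then give distinct solutions for small $\omega$, and Lemma B.1 gives the bound.

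Put $J=F'(x)$. For large $c$, the matrix $cI-J$ is nonnegative and irreducible. By the Perron–Frobenius theorem, its spectral radius $c-\mu$ is a simple eigenvalue with positive right and left eigenvectors $u$ and $w$. Since $\mu$ is an eigenvalue of $J$, we have $\mu\ge0$.

If $\mu>0$, then $J^{-1}=\sum_{k\ge0}c^{-k-1}(cI-J)^k$, so $J^{-1}\mathbf1$ has positive entries. The inverse function theorem gives the required solution
$$z=x+\mathrm i\omega J^{-1}\mathbf1+O(\omega^2).$$

If $\mu=0$, consider the map $(z,\tau)\mapsto F(z)-\tau\mathbf1$. Multiplying $Jv=\tau\mathbf1$ by $w^\top$ gives $\tau=0$. The kernel of the derivative at $(x,0)$ is therefore spanned by $(u,0)$, and the derivative has rank $N$. The implicit function theorem gives a holomorphic curve, real for real $\zeta$, with
$$F(z(\zeta))=\tau(\zeta)\mathbf1,\qquad z(\zeta)=x+\zeta u+O(\zeta^2),\qquad\tau(\zeta)=O(\zeta^2).$$
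Since $F^{-1}(0)$ is finite, $\tau$ is not identically zero. Hence $\tau=b\varphi^k$, where $b\ne0$ is real, $k\ge2$, and $\varphi(\zeta)=\zeta+O(\zeta^2)$ is holomorphic. Choose $\zeta$ near $0$ with
$$\varphi(\zeta)=(\omega/|b|)^{1/k}e^{\mathrm i\alpha},\qquad\alpha=\begin{cases}\pi/(2k),&b>0,\\3\pi/(2k),&b<0.\end{cases}$$
Then $\tau(\zeta)=\mathrm i\omega$ and $0<\alpha<\pi$. For small $\omega$, the vector
$$\operatorname{Im}z(\zeta)=(\omega/|b|)^{1/k}\sin(\alpha)\,u+O(\omega^{2/k})$$
has positive entries. This settles the irreducible case.

If $A$ is reducible, there is a nonempty proper set $U$ of indices whose equations involve only $x_U$. The Jacobian is block triangular, so both diagonal blocks satisfy the eigenvalue condition. By induction on $N$, there are at most $m^{|U|}$ choices of $x_U$. Each choice changes only the constant terms of the other equations, and so leaves at most $m^{N-|U|}$ choices of the remaining coordinates. ∎

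*Proof of Proposition 4.1.* Put $z_j=s_jx_j$. Then (1) becomes $\dot z=-F(z)$, where
$$A_{jk}=s_js_ka_{jk}\ge0,\qquad P_j(t)=\delta t^3+\Big(\sum_{k\ne j}a_{jk}-\delta\Big)t.$$
The matrix $F'(z)$ is similar to $\delta H(x)$. Apply Lemma B.2 with $m=2$. ∎

*Proof of Proposition 4.2.* In each channel, $E$ is coercive and has finitely many critical points by Lemma B.1. The limit set of a gradient trajectory is nonempty, connected and made of critical points, so it is a single point.

Consider an equilibrium that is not semistable. Its linearization has an expanding direction. By the centre-stable manifold theorem [18, Theorem III.7] for the time-one map, the points whose forward orbits stay close to it lie in a $C^1$ submanifold of positive codimension. Its basin is contained in the countably many preimages of this submanifold, so it is a null set.

Proposition 4.1 now leaves at most $2^N$ limits per channel for almost every input. For HAMP-II, apply this to $v$ and use $x(t)/t\to\lim v(t)$. ∎

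*Proof of Proposition 4.3.* Let $x$ and $y$ be stable equilibria in one closed orthant.

If $p\le2$, each function $|x_i|^{p-1}$ is concave on that orthant. Hence, for $0\le t\le1$,
$$H((1-t)x+ty)\succeq(1-t)H(x)+tH(y)\succ0.$$
So $E$ is strictly convex along a segment whose two ends are critical points. This forces $x=y$.

Now suppose $\lambda_{\max}(L)\le\delta$, that is, $M\succeq0$. Put
$$X=p\operatorname{diag}(|x_i|^{p-1}),\qquad Y=p\operatorname{diag}(|y_i|^{p-1}),\qquad Z=(XY)^{1/2}.$$
Stability gives $X\succ M$ and $Y\succ M$. Thus no coordinate vanishes, and both $M^{1/2}X^{-1/2}$ and $Y^{-1/2}M^{1/2}$ have norm less than one. Their product is $M^{1/2}Z^{-1}M^{1/2}$, so $Z\succ M$.

Subtracting the equilibrium equations gives $(D-M)(x-y)=0$, where $D$ is diagonal. Writing $|x_i|=re^u$ and $|y_i|=re^{-u}$, we have
$$D_{ii}=\frac{|x_i|^p-|y_i|^p}{|x_i|-|y_i|}=r^{p-1}\frac{\sinh(pu)}{\sinh u}\ge pr^{p-1}=Z_{ii},$$
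with the limiting value when $u=0$. Therefore $D-M\succ0$ and $x=y$. ∎

### B.2 Lower Bounds

Fix $p>2$. We first introduce the notation for the construction.

**Wells.** A *well* of a continuous function $f$ is a nonempty compact subset $B$ of its domain with $\min_Bf<\min_{\partial B}f$. The boundary is taken in the ambient Euclidean space. Equivalently, every minimizer of $f$ over $B$ is interior. We say that $f$ *has $K$ wells* if it has $K$ pairwise disjoint ones. Three properties follow directly from the definition.

- **(W1)** Finitely many wells remain wells under a perturbation that is uniformly small enough on them.
- **(W2)** If $f$ has $K$ wells and $g$ has $K'$ wells, then $f(y)+g(y')$ has $KK'$ wells.
- **(W3)** Let $X$ be a compact box, and let $B$ be a well of $y\mapsto\min_{x\in X}f(y,x)$. If for each $y\in B$ all the minimizers $x$ are interior to $X$, then $B\times X$ is a well of $f$.

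**Landscapes.** A *landscape* on $\mathbb R^n$ is a function
$$V(y)=\sum_{i=1}^nm_i|y_i|^{p+1}-q(y),\qquad m_i>0,$$
where $q$ is a polynomial of degree at most two. A pair $i\ne j$ is *repulsive* if the coefficient of $y_iy_j$ in $q$ is negative. The landscape *has surplus $s$* if it has at least $s2^n$ wells.

**Lemma B.3 (Realization as message passing).** *Let a landscape have surplus $s$, and let $\delta>0$ and $0<\varepsilon<1$. Then there is a connected system (1) with*
$$S\ge\frac s8\,2^N,\qquad\lambda_{\max}(L)\le(1+\varepsilon)\delta.$$
*It has as many repulsive pairs as the landscape, each with weight of absolute value at most $\varepsilon\delta$.*

*Proof.* Let $V$ be the landscape, with $K\ge s2^n$ wells. By Sard's theorem, $\nabla V$ has arbitrarily small regular values. Subtract the linear function given by such a value. By (W1), we may then assume that $V$ has $K$ nondegenerate local minima.

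*Step 1: removing the linear term.* Up to a constant, write
$$q(y)=\tfrac12y^\top M_0y+(h^+-h^-)\cdot y,$$
where $h^\pm$ have nonnegative entries. For $\theta>0$, consider the landscape
$$\widetilde V=\sum_im_i|y_i|^{p+1}-\tfrac12y^\top M_0y-u_+h^+\!\cdot y-u_-h^-\!\cdot y+\frac{W(u_+)+W(u_-)}\theta$$
on $\mathbb R^{n+2}$. It has no linear term and no new repulsive pair. Its critical points solve
$$\nabla_y\widetilde V=0,\qquad W'(u_\pm)=\theta\,h^\pm\!\cdot y.$$
At $\theta=0$, each of the $K$ minima $y^*$ gives a solution $(y^*,1,-1)$ of these equations. The Jacobian there is block triangular and invertible, so the solution continues to small $\theta>0$.

Along this continuation, the $y$-block of the Hessian of $\widetilde V$ tends to $\nabla^2V(y^*)\succ0$. The mixed block is constant, and the $u$-block is asymptotic to $(p-1)\theta^{-1}I$. So for a small fixed $\theta$, the landscape $\widetilde V$ has $K$ nondegenerate local minima.

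*Step 2: rescaling.* Rename all $n+2$ variables $y$. Multiplying them by positive constants gives
$$\widetilde V(y)=\frac1{p+1}\sum_i|y_i|^{p+1}-\frac12y^\top M_1y.$$
Passing to $\lambda^{p+1}\widetilde V(y/\lambda)$ replaces $M_1$ by $\lambda^{p-1}M_1$. These operations preserve the repulsive pairs and the number of nondegenerate minima. We may therefore assume that $\sum_j|(M_1)_{ij}|\le\varepsilon/2$ for every $i$. Put
$$g_i=1-\sum_j(M_1)_{ij}>0,\qquad\Gamma=\sum_ig_i.$$

*Step 3: restoring the Laplacian.* Add $k$ nodes with features $r_1,\dots,r_k$, so that $N=n+2+k$. Give weight $\delta(M_1)_{ij}$ to each pair $i\neq j$ of old nodes. Join old node $i$ to every new node with weight $\delta g_i/k$. This system is connected and has the stated repulsive pairs. Its equilibrium equations are
$$y^{\langle p\rangle}-M_1y=\bar r\,g,\qquad W'(r_l)=\frac{g\cdot y-\Gamma r_l}{k},\qquad\bar r=\frac1k\sum_lr_l.$$

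Take $\sigma\in\{\pm\}^k$, and let $\alpha$ be its fraction of plus signs. We look for a solution with $r_l=\rho_{\sigma_l}$. Then $\bar r=\alpha\rho_++(1-\alpha)\rho_-$, and we obtain a system of fixed dimension in $(y,\rho_+,\rho_-)$, with parameters $(\alpha,1/k)$.

At the parameter value $(1/2,0)$, each of the $K$ minima $y^*$ of $\widetilde V$ gives a solution $(y^*,1,-1)$. Its Jacobian is again block triangular and invertible. So for large $k$, every $\sigma$ with $|\alpha-1/2|\le k^{-1/4}$ gives an equilibrium within $o(1)$ of $(y^*,\sigma)$ in the maximum norm, uniformly in $\sigma$.

The full Hessian at this equilibrium has diagonal blocks $\nabla^2\widetilde V(y^*)+o(1)$ and $(p-1)I+o(1)$, with errors in operator norm. Its mixed block has norm $\|g\|_2/\sqrt k$. The equilibrium is therefore stable for large $k$. By Chebyshev's inequality, at least half of all $\sigma$ qualify. Hence
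$$S\ge K2^{k-1}\ge s2^{N-3}.$$
Finally,
$$I-L/\delta=\begin{pmatrix}M_1&g\mathbf1^\top/k\\ \mathbf1g^\top/k&(1-\Gamma/k)I\end{pmatrix}\succeq-\Big(\frac\varepsilon2+\frac{\|g\|_2}{\sqrt k}\Big)I$$
once $k\ge\Gamma$. This gives the spectral bound for large $k$. ∎

**The Averaged Response.** Let $t_0=p^{-1/(p-1)}$ be the positive zero of $W''$, and put $\kappa=-W'(t_0)>0$. The function $W'$ increases from $-\kappa$ to infinity on $[t_0,\infty)$. Let $\xi$ be its inverse there. For $|u|\le\kappa$, define
$$G_+(u)=u\xi(u)-W(\xi(u)),\qquad G_-(u)=G_+(-u),\qquad G=\tfrac12(G_++G_-).$$
Let $I_\pm=\pm[t_0,\xi(\kappa)]$. For $|u|<\kappa$,
$$\min_{t\in I_\pm}\big(W(t)-ut\big)=-G_\pm(u),\tag{3}$$
and the only minimizer is the interior point $\pm\xi(\pm u)$.

The function $G$ is even, and it is real-analytic on $(-\kappa,\kappa)$. Since $W'''(t_0)>0$,
$$G_+'(-\kappa+v)=\xi(-\kappa+v)=t_0+\sqrt{2v/W'''(t_0)}+O(v)\qquad(v\downarrow0).$$
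The function $G_-$ extends analytically across $-\kappa$. Therefore
$$G(-\kappa+v)=\gamma_0+\gamma_1v+\gamma_2v^{3/2}+O(v^2),\qquad\gamma_2>0.\tag{4}$$

Call an affine function $\ell(y)=b\cdot y+c$ *monotone* if $b$ has nonnegative entries. For a compact box $Q\subset\mathbb R^n$, let $\mathcal C(Q)$ be the closure in $C(Q)$ of the functions
$$q+\sum_{j=1}^T\mu_j\,G\circ\ell_j,\tag{5}$$
where $\deg q\le2$, $\mu_j>0$, and each $\ell_j$ is monotone with $|\ell_j|<\kappa$ on $Q$. This set is a closed convex cone.

**Lemma B.4 (Particles that keep their bits).** *Suppose that $m_i>0$, $\Phi\in\mathcal C(Q)$, and $\sum_{i=1}^nm_i|y_i|^{p+1}-\Phi$ has $K$ wells in $Q$. Then for every $s<K/2^n$ there is a landscape with surplus $s$ and at most $\binom n2$ repulsive pairs.*

*Proof.* By (W1), we may assume that $\Phi$ has the form (5). Put $V_0=\sum_im_i|y_i|^{p+1}-q$, and define
$$V(y,x)=V_0(y)+\sum_{j=1}^T\frac{\mu_j}k\sum_{l=1}^k\big(W(x_{jl})-\ell_j(y)x_{jl}\big).$$
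This is a landscape on $\mathbb R^{n+Tk}$. Since the $\ell_j$ are monotone, only pairs of $y$-variables can be repulsive.

For a sign array $\sigma=(\sigma_{jl})$, let $X_\sigma=\prod_{j,l}I_{\sigma_{jl}}$. Let $\alpha_j$ be the fraction of plus signs in row $j$. By (3), for $y\in Q$,
$$\min_{x\in X_\sigma}V(y,x)=V_0(y)-\sum_j\mu_j\big(\alpha_jG_++(1-\alpha_j)G_-\big)(\ell_j(y)),$$
and the minimizer is interior.

If $|\alpha_j-1/2|\le k^{-1/4}$ for every $j$, this function is uniformly within $O(k^{-1/4})$ of $\sum_im_i|y_i|^{p+1}-\Phi$. For large $k$, properties (W1) and (W3) then give $K$ wells of $V$ in $Q\times X_\sigma$. By Chebyshev's inequality, there are $(1-o(1))2^{Tk}$ such arrays. The boxes $X_\sigma$ are disjoint, so $V$ has $(1-o(1))K2^{Tk}$ wells. ∎

**Lemma B.5 (Available responses).** *The cone $\mathcal C(Q)$ contains:*

1. *every polynomial of degree at most three;*
2. *$\ell^{3/2}$, for every monotone $\ell$ that is positive on $Q$;*
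3. *the function $y_1^4$.*

*Proof.* By (4), $G'''$ is not identically zero. It is odd, so it takes both signs. For monotone $\ell$ and $|u|<\kappa$,
$$\theta^{-3}\Big(G(u+\theta\ell)-G(u)-\theta G'(u)\ell-\tfrac12\theta^2G''(u)\ell^2\Big)\longrightarrow\tfrac16G'''(u)\ell^3$$
uniformly on $Q$ as $\theta\downarrow0$. Thus $\pm\ell^3\in\mathcal C(Q)$. By polarization, the cubes of linear forms with nonnegative coefficients span all cubic forms. This proves the first claim.

If also $\ell>0$ on $Q$, then (4) gives the uniform limit
$$\theta^{-3/2}\big(G(-\kappa+\theta\ell)-\gamma_0-\gamma_1\theta\ell\big)\longrightarrow\gamma_2\ell^{3/2}.$$
This proves the second claim.

For the third, subtract from $(y_1+c)^{3/2}$ its cubic Taylor polynomial at $y_1=0$, and multiply by $c^{5/2}$. For large $c$ the result lies in $\mathcal C(Q)$. As $c\to\infty$, it tends uniformly to $\binom{3/2}4y_1^4=\frac3{128}y_1^4$. ∎

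**Lemma B.6 (Arbitrarily many wells).** *Let $\phi\in C^4[1,4]$ satisfy $\phi''''(t)=bt^{-\beta}$, where $b>0$ and $0<\beta<5/2$. For every $K$ there is $\Phi\in\mathcal C([1,4])$ such that $\phi-\Phi$ has $K$ wells.*

*Proof.* For $c>0$, let $\psi_c(t)$ be $(t+c)^{3/2}$ minus its cubic Taylor polynomial at $t=1$. By Lemma B.5, $\psi_c\in\mathcal C([1,4])$. Also,
$$\psi_c''''(t)=\tfrac9{16}(t+c)^{-5/2},\qquad\|\psi_c\|_\infty\le C(1+c)^{-5/2}.$$
The beta integral gives
$$\int_0^\infty(t+c)^{-5/2}c^{3/2-\beta}\,dc=\mathrm B\big(\tfrac52-\beta,\beta\big)\,t^{-\beta}.$$
Comparing fourth derivatives, we obtain
$$\phi=P+b'\int_0^\infty\psi_c\,c^{3/2-\beta}\,dc,\tag{6}$$
where $b'>0$ and $P$ is a polynomial of degree at most three. The integral converges absolutely in $C[1,4]$ because $0<\beta<5/2$.

Let $\mathcal D$ be the linear space of functions
$$\chi=\widetilde P+\int_1^2\psi_c\,w(c)\,dc,\qquad\deg\widetilde P\le3,\quad w\in C[1,2].$$
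The density in (6) is bounded below by a positive constant on $[1,2]$. So for each $\chi\in\mathcal D$ and small $\theta>0$, the function $\phi-\theta\chi$ is a polynomial of degree at most three plus an integral of the $\psi_c$ against a nonnegative density. Approximating that integral by finite sums shows that $\phi-\theta\chi\in\mathcal C([1,4])$.

We claim that $\mathcal D$ is dense in $C[1,4]$. Let $\nu$ be a finite signed measure that annihilates $\mathcal D$. Then
$$\int_1^4(t+c)^{3/2}\,d\nu(t)=0$$
for $1\le c\le2$, and hence for all $c>0$ by analyticity. Expanding for $c>4$ gives
$$\sum_{k\ge0}\binom{3/2}kc^{-k}\int_1^4t^k\,d\nu(t)=0.$$
None of the binomial coefficients vanishes. All moments of $\nu$ are therefore zero, and so $\nu=0$. The Hahn–Banach theorem proves the claim.

By density and (W1), some $\chi\in\mathcal D$ has $K$ wells. Take $\Phi=\phi-\theta\chi$ with $\theta>0$ small. ∎

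*Proof of Proposition 4.4(a).* By Lemma B.3, it suffices to find landscapes with arbitrarily large surplus and the required repulsive pairs.

*Case $2<p<3$.* The function $\phi(t)=t^{p+1}$ satisfies
$$\phi''''(t)=(p+1)p(p-1)(p-2)\,t^{-(3-p)}.$$
Lemma B.6 applies with $\beta=3-p$, and gives $\Phi$ such that $t^{p+1}-\Phi$ has as many wells as we wish. Lemma B.4 with $n=1$ gives arbitrarily large surplus and no repulsive pair.

*Case $p>3$.* Consider
$$f(t)=|t|^{p+1}-2t^4+\tfrac12t^2.$$
We have $f(0)=0$ and $f(\pm1)=-1/2$. Also $f>0$ for $0<|t|\le1/2$, and $f(\pm R)>0$ for large $R$. So $[-1/4,1/4]$ and $\pm[1/2,R]$ are three disjoint wells.

By Lemma B.5, $2t^4-t^2/2\in\mathcal C([-R,R])$. Lemma B.4 gives a landscape with surplus $5/4$ and no repulsive pair. By (W2), the sum of $r$ copies in separate variables has surplus $(5/4)^r$.

*Case $p=3$.* The function $\phi(t)=-t^{5/2}$ satisfies $\phi''''(t)=\frac{15}{16}t^{-3/2}$. For any $K'$, Lemma B.6 gives $\Phi\in\mathcal C([1,4])$ such that $-t^{5/2}-\Phi(t)$ has $K'$ wells. On $Q=[0,3]\times[1,4]$, put
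$$U(y,t)=\Lambda(y^2-t)^2-yt^2-\Phi(t).$$
For fixed $t$, comparison with $y=\sqrt t$ shows that every minimizer $y\in[0,3]$ satisfies $\Lambda(y^2-t)^2\le48$. As $\Lambda\to\infty$, the minimizers therefore tend uniformly to $\sqrt t\in[1,2]$. The minimum lies between $-yt^2-\Phi(t)$ and $-t^{5/2}-\Phi(t)$, so it tends uniformly to the latter.

By (W1) and (W3), $U$ has $K'$ wells for large $\Lambda$. So does $U+\theta t^4$ for small $\theta>0$. Now
$$U+\theta t^4=\Lambda y^4+\theta t^4-\big[\,2\Lambda y^2t-\Lambda t^2+yt^2+\Phi(t)\,\big],$$
and the bracket lies in $\mathcal C(Q)$ by Lemma B.5. Lemma B.4 with $n=2$ gives any surplus below $K'/4$, with at most one repulsive pair. The resulting system has $S>2^N$ for large $K'$, so by Proposition 4.1 it has exactly one repulsive pair. ∎

*Proof of Proposition 4.4(b).* Apply part (a) with $K=2$ and $\varepsilon/2$, and let $N_0$ be the number of nodes. Since $\delta$ only scales the weights, $N_0$ depends only on $p$ and $\varepsilon$.

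Take $\lfloor N/N_0\rfloor$ disjoint copies of this system, and add isolated nodes to reach $N$ nodes. There are then at least
$$2^{N+\lfloor N/N_0\rfloor}$$
stable equilibria. Add one hyperedge containing all nodes, with a sufficiently small positive coefficient. The system becomes connected and gains no repulsive pair. These equilibria persist and remain stable by the implicit function theorem, and $\lambda_{\max}(L)\le(1+\varepsilon)\delta$ still holds. Any $\eta>0$ with $2+\eta<2^{1+1/N_0}$ works for all large $N$. ∎
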